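# A Short Proof of the Dichotomy for Graph-Like First-Order Query Sets of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen classified first-order model checking on graph-like sentence sets of bounded arity. The problem is fixed-parameter tractable when a measure called thickness is bounded on the set, and is otherwise hard for W[1] or for co-W[1]. Both statements are meant in the sense of his case complexity, and for computable sets they imply the usual ones. We give a short proof of this theorem, in which hardness comes from a single explicit reduction from the clique problem or its complement. The proof needs no accordion reductions, no multi-sorted logic, and neither the Grohe–Schwentick–Segoufin theorem nor the excluded grid theorem. Beyond elementary facts on tree decompositions, it assumes only Menger's theorem, Ramsey's theorem and the W[1]-hardness of the clique problem.

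## 1. Introduction

First-order model checking asks whether a given sentence is true in a given finite structure. It is the logical form of evaluating a query on a relational database. Since queries tend to be much smaller than databases, one takes the sentence as a parameter and asks for which sets of sentences the problem is fixed-parameter tractable.

For bounded arity, this question was first studied in fragments that omit some connectives or quantifiers: conjunctive queries [Grohe et al. 2001; Grohe 2007], existential positive queries [Chen 2014], and quantified conjunctive queries [Chen and Dalmau 2012]. Chen [2017] then treated full first-order logic. He considered *graph-like* sets, which are closed under several standard rewriting rules and under replacement of relation symbols. He proved that a graph-like set of bounded arity is tractable if its *thickness* is bounded, and is hard for W[1] or co-W[1] if not (Theorem 5.1 below). Subsequent work has studied the related task of minimizing the width of a formula [Chen and Mengel 2024; Chen et al. 2026], but we know of no second proof of the classification.

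The difficult half is hardness. The original argument passes to positive sentences, then to multi-sorted sentences, and then removes innermost subformulas one at a time. The number of removals is unbounded, and a theory of *accordion reductions* is developed to compose them. A case analysis follows, one branch of which invokes the theorem of Grohe et al. [2001] and, through it, the excluded grid theorem [Robertson and Seymour 1986]. In this article we replace that chain by one reduction.

**Our approach.** Thickness is read off a normal form made of alternating blocks of quantifiers. We make three observations about this form.

1. Whatever its depth, an existential block with distinct relation symbols can define any union of $m$ boxes, that is, of products of unary relations. A universe of size linear in $m$ suffices. Dually, a universal block can define the complement of such a union. The two statements prove each other by induction (Lemma 6.1), and this takes the place of accordion reductions and sorts.
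2. Each block has a graph on the variables of its own quantifier type, and large thickness forces one of these graphs to have large treewidth (Lemma 7.2). This takes the place of the case analysis.
3. To encode the $k$-clique problem in that block, it is enough to have $k$ pairwise intersecting connected sets with no vertex in three of them (Lemma 7.3). Such sets are much easier to find than a grid minor.

Several ingredients come from earlier work. The definitions and normal forms are Chen's. So are two devices: letting the variables of a block share a value that names a disjunct, and disabling parts of a sentence by constant relations. Representing the vertices of a clique by connected sets of variables is a standard technique; see Grohe et al. [2001], Marx [2010], Fan et al. [2023] and Lanzinger [2026]. Reed and Wood [2012] showed how to obtain the sets in (3) without grid minors. Appendix A follows their argument, with a shorter last step.

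**Parameterized complexity.** The theorem is stated in Chen's framework of case problems, which makes no computability assumption on the set of sentences. We prove it in exactly that form. We use the definitions of the framework and none of its theorems. Appendix B compares the two proofs step by step.

## 2. Preliminaries

We write $\underline{k}$ for $\{1,\dots,k\}$, and $B^V$ for the set of maps from $V$ to $B$.

### 2.1. First-order logic

Formulas are relational and have no built-in equality. Structures are finite and non-empty, and are given by listing their elements and tuples. The set of free variables of $\phi$ is $\mathrm{free}(\phi)$, and the *arity* of $\phi$ is the largest arity of its relation symbols. A *literal* is an atom preceded by zero or more negations. A *positive combination* of formulas is built from them with $\wedge$ and $\vee$.

A formula is *symbol-loose* if each relation symbol occurs in it at most once. It is *variable-loose* if each variable is quantified at most once and no free variable is quantified.

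The following transformations, and their duals, preserve logical equivalence.

- ($\alpha$) Associativity and commutativity of $\wedge$.
- ($\beta$) $\exists x\bigvee_i\phi_i\equiv\bigvee_i\exists x\,\phi_i$.
- ($\gamma$) $\exists x(\phi\wedge\psi)\equiv(\exists x\,\phi)\wedge\psi$ and $\exists x\,\psi\equiv\psi$, when $x\notin\mathrm{free}(\psi)$.
- ($\delta$) $\phi\wedge(\psi\vee\psi')\equiv(\phi\wedge\psi)\vee(\phi\wedge\psi')$.
- ($\epsilon$) $\neg\exists x\,\phi\equiv\forall x\,\neg\phi$ and $\neg(\phi\wedge\psi)\equiv\neg\phi\vee\neg\psi$.

**Definition 2.1.** A set of sentences is *graph-like* if it is closed under applying these transformations to subformulas, and under replacing individual occurrences of relation symbols by arbitrary symbols of the same arity.

### 2.2. Graphs

Graphs are finite and simple, and $\mathrm{tw}$ denotes treewidth. We use three elementary facts [Diestel 2017]. In a tree decomposition, every clique is contained in a bag. Passing to a subgraph does not increase treewidth. Deleting a vertex decreases it by at most one.

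A set of vertices is *connected* if it is non-empty and induces a connected subgraph.

**Definition 2.2.** A *$k$-crossing* in a graph is a sequence $Z_1,\dots,Z_k$ of pairwise intersecting connected sets such that each vertex lies in $Z_i$ for at most two indices $i$.

In the $k\times k$ grid, for example, one may take $Z_i$ to be the union of row $i$ and column $i$.

**Proposition 2.3.** *For each $k\ge3$, every graph of sufficiently large treewidth has a $k$-crossing.*

By the example, this is immediate from the excluded grid theorem. Appendix A gives an elementary proof.

## 3. Case complexity

Fix an alphabet $\Sigma$. A *case problem* $Q[S]$ is given by sets $Q\subseteq\Sigma^*\times\Sigma^*$ and $S\subseteq\Sigma^*$. The problem param-$Q[S]$ is that of deciding $Q\cap(S\times\Sigma^*)$, with the first component as parameter.

**Definition 3.1.** A *slice reduction* from $Q[S]$ to $Q'[S']$ consists of a computably enumerable set $U\subseteq\Sigma^*\times\Sigma^*$ and a map $r:U\times\Sigma^*\to\Sigma^*$ with the following properties.

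- *(time)* The value $r(s,s',y)$ can be computed in time $F(s,s')\,p(|y|)$, for a computable function $F$ and a polynomial $p$.
- *(coverage)* Every $s\in S$ has some $s'\in S'$ with $(s,s')\in U$.
- *(correctness)* Whenever $(s,s')\in U$, we have $(s,y)\in Q$ if and only if $(s',r(s,s',y))\in Q'$.

A case problem is in *case-FPT* if it slice reduces to some $Q'[S']$ with $S'$ computable and param-$Q'[S']$ in FPT. It is *case-$C$-hard* if it receives a slice reduction from some $Q'[S']$ with $S'$ computable and param-$Q'[S']$ hard for the class $C$ under many-one FPT-reductions.

Let CLIQUE be the set of pairs $(k,G)$ such that $G$ is a graph with a $k$-clique, and let co-CLIQUE be its complement. Let $N$ be the set of integers $k\ge3$. Then param-CLIQUE$[N]$ is W[1]-hard [Downey and Fellows 1995], and so param-co-CLIQUE$[N]$ is co-W[1]-hard.

## 4. Thickness

This section recalls the two rewriting stages through which Chen defines thickness, and shows that sentences of bounded thickness are easy to evaluate.

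**Definition 4.1.** Literals are *organized*. If $\phi_1,\dots,\phi_n$ are organized and $v$ is free in each of them, then $\exists v\bigwedge_i\phi_i$ and $\forall v\bigvee_i\phi_i$ are organized.

The first stage turns a sentence $\phi$ into a positive combination $\mathrm{org}(\phi)$ of organized sentences, using only ($\alpha$)–($\epsilon$). Push the negations to the atoms by ($\epsilon$), and then treat the quantifiers from the inside out. When $\exists x\,\psi$ is reached, $\psi$ is already a positive combination of organized formulas. Put this combination in disjunctive normal form by ($\alpha$) and ($\delta$), and distribute $\exists x$ over the disjuncts by ($\beta$). Then use ($\alpha$) and ($\gamma$) to move out of the scope of $x$ all conjuncts in which it is not free. Universal quantifiers are treated dually.

Along the way, positive combinations may be rearranged further by ($\alpha$) and ($\delta$), as they are in Chen's procedure. We fix any algorithm that makes these choices; the proof works for each of them.

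**Definition 4.2.** *Layered formulas* are the variable-loose formulas built as follows. A literal is both $\exists$-layered and $\forall$-layered. Suppose that $\theta_1,\dots,\theta_n$ are $\forall$-layered, where $n\ge1$, and that $X\subseteq\bigcup_i\mathrm{free}(\theta_i)$ satisfies:

- (L1) each $\theta_i$ has a free variable in $X$;
- (L2) $X$ is connected in the graph that joins two variables when they are free in a common $\theta_i$.

Then $\exists X\bigwedge_i\theta_i$ is $\exists$-layered. We call it an *$\exists$-block*, with *children* $\theta_1,\dots,\theta_n$ and *body* $\bigwedge_i\theta_i$. Dually, $\exists$-layered children give a $\forall$-layered formula $\forall X\bigvee_i\theta_i$, called a *$\forall$-block*. Literals have *height* $0$, and the height of a block is one more than the largest height of a child.

The second stage applies to any positive combination $\chi$ of organized sentences. Rename bound variables so that none is quantified twice. Then, from the inside out, replace

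$$\exists v\Big(\bigwedge_j(\exists X_j\,\xi_j)\wedge\bigwedge_i\theta_i\Big)\qquad\text{by}\qquad\exists\Big(\{v\}\cup\bigcup_jX_j\Big)\Big(\bigwedge_j\xi_j\wedge\bigwedge_i\theta_i\Big),$$

where the $\exists X_j\,\xi_j$ are those conjuncts that are $\exists$-blocks. Do the dual at universal quantifiers.

This step preserves equivalence, because the variables of $X_j$ occur only in $\xi_j$. The new formula satisfies (L1), because $v$ is free in each $\theta_i$. It satisfies (L2), because $v$ is free in some conjunct of each $\xi_j$, and that conjunct joins $v$ to the connected set $X_j$. The outcome, $\mathrm{merge}(\chi)$, is therefore a variable-loose positive combination of layered sentences that is equivalent to $\chi$. Merging does not inspect relation symbols or duplicate atoms. We put $\mathrm{lay}(\phi)=\mathrm{merge}(\mathrm{org}(\phi))$.

**Definition 4.3.** For a block $\theta$ with children $\theta_i$, let $H(\theta)$ be the graph on $\bigcup_i\mathrm{free}(\theta_i)$ obtained by making $\mathrm{free}(\theta)$ and each $\mathrm{free}(\theta_i)$ a clique. The *thickness* of a sentence $\phi$ is the largest of the numbers $1+\mathrm{tw}(H(\theta))$ and $|\mathrm{free}(\lambda)|$, over the blocks $\theta$ and literals $\lambda$ of $\mathrm{lay}(\phi)$.

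Thickness is clearly computable. The next theorem is an instance of the usual dynamic programming over tree decompositions [Freuder 1990].

**Theorem 4.4.** *For each fixed $k\ge1$, a sentence $\phi$ of thickness at most $k$ can be evaluated on a structure $\mathbf B$ of size $n$ in time $F(\phi)\,p(n)$, where $F$ is computable and $p$ is a polynomial.*

*Proof.* We compute, bottom-up, the table of satisfying assignments of each literal and block of $\mathrm{lay}(\phi)$. These tables determine the truth value of $\phi$. For a literal, we try all of the at most $|B|^k$ assignments.

For an $\exists$-block $\theta$, find by exhaustive search a tree decomposition of $H(\theta)$ with bags of size at most $k$. Root it at a bag containing $\mathrm{free}(\theta)$. From the leaves upward, compute for each bag $\beta$ the set $T_\beta$ of those $f\in B^\beta$ that

- satisfy every child $\theta_i$ with $\mathrm{free}(\theta_i)\subseteq\beta$, and
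- agree on $\beta\cap\beta'$ with some member of $T_{\beta'}$, for each bag $\beta'$ directly below $\beta$.

A variable that occurs both inside and outside the subtree at $\beta'$ lies in $\beta\cap\beta'$. So, by induction, $T_\beta$ consists of the assignments that extend to the subtree at $\beta$ and satisfy all children whose free variables lie in a bag of that subtree. Each $\mathrm{free}(\theta_i)$ lies in some bag. Hence the table of $\theta$ is the projection of the root's set to $\mathrm{free}(\theta)$.

A $\forall$-block is evaluated as $\neg\exists X\bigwedge_i\neg\theta_i$, by complementing tables. Every table has at most $|B|^k$ entries, which gives the time bound. ∎

## 5. Graph-like queries

Let MC be the set of pairs $(\phi,\mathbf B)$ such that the sentence $\phi$ is true in the structure $\mathbf B$.

**Theorem 5.1 (Main theorem; Chen [2017]).** *Consider a graph-like set $\Phi$ of sentences of bounded arity. When the thickness of $\Phi$ is bounded,* MC$[\Phi]$ *belongs to case-FPT. When it is unbounded,* MC$[\Phi]$ *is case-W[1]-hard or case-co-W[1]-hard.*

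*Proof.* Suppose that $k\ge1$ bounds the thickness, and let $S$ be the computable set of all sentences of thickness at most $k$. By Theorem 4.4, param-MC$[S]$ is in FPT. The set $U=\{(s,s):s\in S\}$ and the map $r(s,s,y)=y$ form a slice reduction from MC$[\Phi]$ to MC$[S]$.

If the thickness is unbounded, Theorem 7.1 below gives a slice reduction to MC$[\Phi]$ from CLIQUE$[N]$ or from co-CLIQUE$[N]$. ∎

**Corollary 5.2.** *Let $\Phi$ be a computable graph-like set of sentences of bounded arity. Then* param-MC$[\Phi]$ *is in FPT if $\Phi$ has bounded thickness, and is W[1]-hard or co-W[1]-hard otherwise.*

*Proof.* In the first case, test membership in $\Phi$ and apply Theorem 4.4. In the second, take $(U,r)$ from Theorem 7.1. Given $(k,y)$ with $k\in N$, search for $\chi\in\Phi$ with $(k,\chi)\in U$, and output $(\chi,r(k,\chi,y))$. ∎

## 6. Boxes

Let $B$ be a finite non-empty set and $V$ a finite set of variables. A *box* in $B^V$ is a product $\prod_{x\in V}A_x$ with each $A_x\subseteq B$; it is specified by listing the sets $A_x$. A formula $\theta$ *can define* a set $S\subseteq B^{\mathrm{free}(\theta)}$ if $S$ is its set of satisfying assignments in some structure with universe $B$. Formulas that share no relation symbol can define their respective sets in one structure.

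For example, $\exists x\bigwedge_iE_i(y_i,x)$ can define any union of $|B|$ boxes, by letting the value of $x$ name a box. The next lemma says that every symbol-loose $\exists$-block can do the same, with a loss that depends only on the formula.

**Lemma 6.1.** *Let $\theta$ be a symbol-loose layered formula of height at most $h$ with at most $w$ variables. Let $S\subseteq B^{\mathrm{free}(\theta)}$ be a union of $m$ boxes, where $m,w\ge1$ and $|B|\ge mw^h$.*

- *If $\theta$ is $\exists$-layered, it can define $S$.*
- *If $\theta$ is $\forall$-layered, it can define the complement of $S$.*

*For $\theta$ of arity at most $d$, the structure can be computed from the boxes in time $F(\theta)\,p(|B|)$, where $F$ is computable and the polynomial $p$ depends only on $d$.*

*Proof.* We use induction on $\theta$. A literal can define any set, because distinct assignments to its free variables give distinct argument tuples.

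Let $\theta$ be a block with quantified set $X$ and children $\theta_i$, and write
$$S=\bigcup_{j\in\underline m}\ \prod_{x\in\mathrm{free}(\theta)}A^j_x.$$
Fix a surjection $\iota:B\to\underline m$, and put $A^j_x=\iota^{-1}(j)$ for $x\in X$. These sets are non-empty, so $S$ is the projection to $\mathrm{free}(\theta)$ of
$$S^+=\bigcup_{j\in\underline m}\ \prod_{x\in\mathrm{free}(\theta)\cup X}A^j_x.$$
By (L1), choose $x_i\in X\cap\mathrm{free}(\theta_i)$ for each $i$. The child $\theta_i$ will check its variables against the box named by $x_i$. Let
$$S_i=\big\{f\in B^{\mathrm{free}(\theta_i)}:\ f(x)\in A_x^{\iota(f(x_i))}\text{ for all }x\in\mathrm{free}(\theta_i)\big\}.$$

We claim that $f\in S^+$ if and only if, for every $i$, the restriction of $f$ to $\mathrm{free}(\theta_i)$ lies in $S_i$. If $f$ lies in the $j$th box of $S^+$, then $\iota(f(x_i))=j$ for all $i$, and the condition holds. Conversely, the condition makes $\iota\circ f$ constant on each set $X\cap\mathrm{free}(\theta_i)$. By (L2), it then takes a single value $j$ on $X$. Every variable of $\mathrm{free}(\theta)\cup X$ is free in some child, so $f$ lies in the $j$th box.

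The complement of $S_i$ is the union, over $j\in\underline m$ and $x\in\mathrm{free}(\theta_i)$, of the boxes
$$\{f:\ \iota(f(x_i))=j\text{ and }f(x)\notin A^j_x\}.$$
There are at most $mw$ of them, and $|B|\ge(mw)w^{h-1}$. So the induction hypothesis applies to $\theta_i$ and this union.

If $\theta$ is an $\exists$-block, we can thus make each $\theta_i$ define $S_i$. The body then defines $S^+$, and $\theta$ defines $S$. If $\theta$ is a $\forall$-block, we can make each $\theta_i$ define the complement of $S_i$. The body then defines the complement of $S^+$, and $\theta$ defines the complement of $S$.

The recursion visits each block and literal once, with an explicit list of at most $|B|$ boxes. At a literal, it tests at most $|B|^d$ assignments against the list. This gives the time bound. ∎

## 7. Hardness

**Theorem 7.1.** *If $\Phi$ is a graph-like set of sentences with bounded arity and unbounded thickness, then* CLIQUE$[N]$ *or* co-CLIQUE$[N]$ *slice reduces to* MC$[\Phi]$.

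Call a sentence *prepared* if it is a symbol-loose and variable-loose positive combination of layered sentences. Each of its variables is quantified exactly once, and so is either *existential* or *universal*.

For an $\exists$-block $\theta$ of a prepared sentence, define a graph $\Gamma(\theta)$ as follows. Its vertices are the existential variables that are free in some child of $\theta$, whether they are quantified at $\theta$ or above it. Two vertices are adjacent when they are free in a common child. For a $\forall$-block, $\Gamma(\theta)$ is defined in the same way on the universal variables.

**Lemma 7.2.** *If $\mathrm{tw}(\Gamma(\theta))<t$ for all blocks $\theta$ of a prepared sentence, then $\mathrm{tw}(H(\theta))<3t$ for all of them.*

*Proof.* We show, from the top down, that every block has at most $t$ free existential variables and at most $t$ free universal variables. An outermost block has none. Let the block $\theta'$ be a child of $\theta$, and suppose by symmetry that $\theta$ is an $\exists$-block. The free existential variables of $\theta'$ form a clique in $\Gamma(\theta)$, so there are at most $t$ of them. The free universal variables of $\theta'$ are also free in $\theta$, so there are at most $t$ of them by induction.

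Deleting the at most $2t$ vertices of $\mathrm{free}(\theta)$ from $H(\theta)$ leaves a subgraph of $\Gamma(\theta)$. Hence $\mathrm{tw}(H(\theta))<t+2t$. ∎

**Lemma 7.3.** *Suppose we are given a prepared sentence $\psi$ of arity at most $d$, a block $\theta$ of $\psi$, a $k$-crossing in $\Gamma(\theta)$ with $k\ge3$, and a graph $G$ with at least one edge. Then we can compute a structure $\mathbf B$ such that:*

- *if $\theta$ is an $\exists$-block, then $\mathbf B\models\psi$ exactly when $G$ has a $k$-clique;*
- *if $\theta$ is a $\forall$-block, then $\mathbf B\models\psi$ exactly when $G$ has no $k$-clique.*

*The time needed is $F(k,\psi)\,p(|G|)$, where $F$ is computable and the polynomial $p$ depends only on $d$.*

*Proof.* Let $Z_1,\dots,Z_k$ be the crossing and let $Z$ be its union. Let $w$ be the number of variables of $\psi$, let $h$ be the height of $\theta$, and let $D$ be the set of ordered pairs of adjacent vertices of $G$. The universe is
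$$B=D\times\underline{w^{h+1}}.$$

When $z\in Z$ takes the value $((g,g'),c)$, we say that $z$ *proposes* $g$ for the least index $i$ with $z\in Z_i$. It proposes $g'$ for the other such index, if there is one. An assignment has a *conflict* at $(z,z')$ if $z$ and $z'$ propose different vertices for the same index. An assignment $Z\to B$ is *consistent* if it has no conflict between variables adjacent in $\Gamma(\theta)$.

*Cliques.* A consistent assignment exists if and only if $G$ has a $k$-clique. Indeed, let $g_1,\dots,g_k$ be a clique. Give the pair $(g_i,g_j)$ to each $z\in Z_i\cap Z_j$ with $i<j$, and give any pair in $D$ beginning with $g_i$ to each $z$ that lies only in $Z_i$. Only $g_i$ is ever proposed for $i$, so there is no conflict.

Conversely, take a consistent assignment. Since $Z_i$ is connected, all its variables propose the same vertex $g_i$ for $i$. For $i<j$, any variable of $Z_i\cap Z_j$ shows that $(g_i,g_j)\in D$. So $g_1,\dots,g_k$ is a $k$-clique.

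*The block.* For each child $\theta_j$ of $\theta$, let $C_j\subseteq B^{\mathrm{free}(\theta_j)}$ be the set of assignments that have a conflict. Fix $z,z'\in\mathrm{free}(\theta_j)$ and $e\in D$. The assignments that give $z$ the pair $e$ and have a conflict at $(z,z')$ form a box, possibly empty, because once $e$ is fixed the conflict is a condition on the value of $z'$ alone. Thus $C_j$ is a union of at most $w^2|D|$ boxes.

As $|B|=w^2|D|\cdot w^{h-1}$, Lemma 6.1 applies. If $\theta$ is an $\exists$-block, make each $\theta_j$ define the complement of $C_j$. If it is a $\forall$-block, make each $\theta_j$ define $C_j$. The truth of the body $\xi$ of $\theta$ now depends only on the assignment to $Z$. In the first case $\xi$ holds exactly when this assignment is consistent, and in the second exactly when it is not.

*The rest of the sentence.* Follow the path in the syntax tree from the root of $\psi$ to $\xi$. At each conjunction above $\xi$, make every literal of the operand off the path identically true, so that this operand is identically true. At each disjunction above $\xi$, make the operand off the path identically false in the same way. Since $\psi$ is symbol-loose, these choices do not interfere with each other or with $\xi$. They complete the definition of $\mathbf B$.

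On $\mathbf B$, the sentence $\psi$ is equivalent to $\xi$ preceded by the quantifiers on the path. Quantifiers on variables outside $Z$ have no effect. By the definition of $\Gamma(\theta)$, those on $Z$ all have the type of $\theta$. So $\psi$ says that some assignment to $Z$ is consistent if $\theta$ is an $\exists$-block, and that none is if $\theta$ is a $\forall$-block.

The time bound follows from Lemma 6.1, since each remaining relation has at most $|B|^d$ tuples. ∎

*Proof of Theorem 7.1.* Let $d$ bound the arity of $\Phi$. Let $\Xi$ be the computable set of all symbol-loose positive combinations of organized sentences of arity at most $d$. For $\chi\in\Xi$, the sentence $\mathrm{merge}(\chi)$ is prepared and equivalent to $\chi$.

Given $\phi\in\Phi$, give each atom occurrence in $\mathrm{org}(\phi)$ its own relation symbol. Since $\Phi$ is graph-like, the resulting sentence $\chi$ lies in $\Phi\cap\Xi$. Moreover, $\mathrm{merge}(\chi)$ differs from $\mathrm{lay}(\phi)$ only in its relation symbols. Literals have at most $d$ free variables, so unbounded thickness means that $\mathrm{tw}(H(\theta))$ is unbounded over the blocks $\theta$ of the sentences $\mathrm{merge}(\chi)$ with $\chi\in\Phi\cap\Xi$. By Lemma 7.2, so is $\mathrm{tw}(\Gamma(\theta))$. Fix $q\in\{\exists,\forall\}$ such that the latter is unbounded over the $q$-blocks.

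Let $U$ consist of the pairs $(k,\chi)\in N\times\Xi$ such that $\Gamma(\theta)$ has a $k$-crossing for some $q$-block $\theta$ of $\mathrm{merge}(\chi)$. This set is computable, whether or not $\Phi$ is. Coverage holds by Proposition 2.3.

To compute $r(k,\chi,y)$, find such a block and crossing by exhaustive search. Apply Lemma 7.3 to $\mathrm{merge}(\chi)$ and the graph encoded by $y$. If $y$ does not encode a graph with an edge, use a single edge instead; this graph has no $k$-clique, since $k\ge3$. The lemma gives the time bound and correctness, for CLIQUE$[N]$ when $q=\exists$ and for co-CLIQUE$[N]$ when $q=\forall$. ∎

## Appendix A. Proof of Proposition 2.3

We use two classical theorems [Diestel 2017].

- **Menger's theorem.** If no set of fewer than $\ell$ vertices meets every path between the vertex sets $A$ and $A'$, then there are $\ell$ vertex-disjoint paths between $A$ and $A'$.
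- **Ramsey's theorem.** For all $c$ and $s$ there is an $\ell$ such that, for every colouring of the two-element subsets of $\underline\ell$ with $c$ colours, some $s$-element subset has all its pairs of one colour.

A *strict bramble* is a family of pairwise intersecting connected sets. Its *order* is the least size of a vertex set that meets every member. We identify a path with its vertex set.

The first lemma is the standard balanced separator argument; see Reed [1997]. The second, with its proof, is from Reed and Wood [2012], who credit its first paragraph to Birmelé et al. [2007]. Reed and Wood conclude with the Kostochka–Thomason theorem and the Lovász local lemma, and obtain a polynomial bound. We need no explicit bound, so one application of Ramsey's theorem will do.

**Lemma A.1.** *If every strict bramble in $G$ has order at most $t$, then $\mathrm{tw}(G)\le3t$.*

*Proof.* The hypothesis passes to induced subgraphs. We show by induction on $|V(G)|$ that each set $W$ of at most $2t+1$ vertices lies in a bag of some tree decomposition of width at most $3t$. If $|V(G)|\le3t+1$, one bag suffices. Otherwise, enlarge $W$ to size $2t+1$.

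The connected sets with more than $t$ vertices in $W$ form a strict bramble, so some set $S$ of at most $t$ vertices meets them all. For each component $C$ of $G-S$, the set $W_C=(W\cap C)\cup S$ therefore has at most $2t$ elements. In particular, $C\cup S$ misses a vertex of $W$. By induction, $G[C\cup S]$ has a decomposition of width at most $3t$ with $W_C$ in a bag. Join these bags, one for each $C$, to a new bag $W\cup S$. ∎

**Lemma A.2.** *Let $k,\ell\ge1$. A graph with a strict bramble of order at least $k\ell$ has disjoint paths $P_1,\dots,P_k$, every two of which are joined by $\ell$ disjoint paths.*

*Proof.* Choose a path $P$ that meets as many members of the bramble as possible and, subject to this, is shortest. Let $v$ be an end of $P$. By minimality, some member $X$ meets $P$ in $v$ alone. If a member $Y$ missed $P$, we could extend $P$ from $v$ inside $X$ to a vertex of $X\cap Y$, contrary to the choice of $P$. So $P$ meets every member.

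For a vertex set $A$, let $\mu(A)$ be the order of the family of members that meet $A$. Then $\mu(A\cup A')\le\mu(A)+\mu(A')$, single vertices have $\mu\le1$, and $\mu(P)\ge k\ell$. Walk along $P$, cutting off a segment as soon as its $\mu$-value reaches $\ell$. Each segment has value exactly $\ell$, and the remainder has value less than $\ell$. Hence at least $k$ segments $P_1,\dots,P_k$ are cut off.

Let $i\ne j$ and $|S|<\ell$. Some member meeting $P_i$ avoids $S$, and so does some member meeting $P_j$. Their union is connected, so it contains a path from $P_i$ to $P_j$ that avoids $S$. Now apply Menger's theorem. ∎

*Proof of Proposition 2.3.* Take $\ell$ from Ramsey's theorem for $c=2^{k^4}$ and $s=k^2$, and let $\mathrm{tw}(G)>3k\ell$. The two lemmas give disjoint paths $P_1,\dots,P_k$ and, for each pair $e=\{i,j\}\subseteq\underline k$, disjoint paths $Q_e^1,\dots,Q_e^\ell$ between $P_i$ and $P_j$.

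For $a<b$, colour $\{a,b\}$ by the set of those $(e,e')$ for which $Q_e^a$ meets $Q_{e'}^b$. Choose $k^2$ indices whose pairs all have one colour, and renumber them $1,\dots,k^2$ in increasing order.

If this colour contains some $(e,e')$, then $Q_e^i$ meets $Q_{e'}^{k+j}$ for all $i,j\in\underline k$. Put
$$Z_i=Q_e^i\cup Q_{e'}^{k+i}.$$

If the colour is empty, give each pair $e$ its own index $a(e)\le k^2$. The paths $Q_e=Q_e^{a(e)}$ are then pairwise disjoint. Put
$$Z_i=P_i\cup\bigcup_{j>i}Q_{\{i,j\}}.$$

In both cases the sets $Z_i$ are connected and pairwise intersecting. They are assembled from two families of disjoint paths, and each path is used for only one $Z_i$. So no vertex lies in more than two of them. ∎

## Appendix B. Discussion: Comparison with the Original Proof

The comparison and the numbers on the left refer to the arXiv version of Chen [2017].

| Original proof | This proof |
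|---|---|
| Accordion reductions and their gadget (Section 7, Theorem 8.4), and multi-sorted logic (Lemma 8.3) | Lemma 6.1, over one fixed universe |
| Intermediate reductions to positive layered sentences (Lemma 8.2), and transitivity of slice reductions (Theorem 4.4) | Not needed, since there is only one reduction |
| Separate arguments for many free variables and for large quantified treewidth (Theorem 8.5) | One graph $\Gamma(\theta)$, in Lemmas 7.2 and 7.3 |
| The theorem of Grohe et al. [2001], resting on the excluded grid theorem | Proposition 2.3, proved in Appendix A |
| Rewriting with few variables (Theorem 5.9) | Direct evaluation, in Theorem 4.4 |

Chen's rewriting theorem and his general theorem on accordion reductions have interest beyond the classification. We neither use nor reprove them.
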